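# A short proof of the efficiency of the de-sparsified Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janková and van de Geer showed that, in sparse linear regression with Gaussian design, the de-sparsified Lasso is strongly asymptotically unbiased and has asymptotically the least variance among all such estimators. We give a short, self-contained proof. The lower bound is one application of the Cauchy–Schwarz inequality. The upper bound comes from a linear expansion whose remainder is small in every $L^k$. This expansion rests on one moment bound for the Lasso, used for both the initial and the nodewise regression, and on a three-term geometric series. The same lemmas give the corresponding results for fixed design and for Gaussian graphical models.

## 1. Introduction

The de-sparsified Lasso (Zhang and Zhang (2014), van de Geer et al. (2014)) corrects the shrinkage of the Lasso by one linear step. Suppose that there are $n$ observations and $p$ covariates with inverse covariance matrix $\Theta$. Suppose also that the regression vector $\beta$ and the columns of $\Theta$ have $o(\sqrt n/\log p)$ non-zero entries. The resulting estimator of $\xi^T\beta$ is then approximately normal with variance $\xi^T\Theta\xi/n$.

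Janková and van de Geer (2018), cited below as JvdG, proved that this is optimal in the sense of Cramér and Rao. Their main result, Theorem 3, has three assertions:

- no estimator whose bias vanishes fast enough near the true parameter has asymptotically smaller variance;
- the de-sparsified Lasso belongs to this class;
- its variance attains the bound.

These assertions concern the actual mean and variance of the estimator, so a limit law does not imply them. Rare events matter, in particular because the estimator divides by an estimated residual variance. Controlling such events takes up most of the original proof. We show that little work is needed for it.

## 2. Our contributions

JvdG derive their Theorem 3 from three auxiliary theorems and twelve lemmas, among them oracle inequalities quoted from earlier work. We use three short lemmas and quote no oracle inequality. The only probabilistic tools are Bernstein's inequality and Gaussian concentration, and the second can be avoided (Remark 1). The savings come from four places.

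1. **The likelihood ratio is not expanded.** We correlate the estimator with the likelihood ratio itself, so neither a score nor a remainder appears.
2. **An exceptional event is treated only once.** It concerns the design alone. The noise enters through its distance to a polytope, and the resulting lemma applies unchanged to the nodewise regression.
3. **Inverse moments are obtained algebraically.** The optimality conditions bound the inverse residual variance up to a factor $\sqrt n$. Three terms of a geometric series remove that factor. This replaces the small-ball estimate, the tail integration and the repeated truncations in Lemma 10 of JvdG.
4. **No maximum over the $p$ nodewise regressions is taken inside an expectation.** Minkowski's inequality reduces the problem to one coordinate.

The proof covers every $p\ge2$, whereas Theorem 1 of JvdG needs $\log n=O(\log p)$ when the tuning parameter is of order $\sqrt{\log p/n}$.

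We state two hypotheses in the form in which the original proof uses them: the tuning constants are large enough, and the perturbed parameter used for the lower bound lies in the model. Section 8.5 explains why the theorem is false under a looser reading of either.

## 3. Relation to prior work

We know of no proof of the theorem other than the original one. The later efficiency results of van de Geer (2019) and Bellec and Zhang (2022) relax the sparsity conditions, but they concern limit laws, with remainders bounded in probability.

The inequality behind our lower bound is due to Hammersley (1950) and Chapman and Robbins (1951). It has been applied to sparse models by Jung et al. (2011) and by Derumigny and Schmidt-Hieber (2023).

Our Lasso lemma is closest to two papers on fixed design. Bellec and Tsybakov (2016) use Gaussian concentration to pass from an event of probability $1/2$ to all moments of the prediction error, and we borrow this idea. Bellec, Lecué and Tsybakov (2018) bound the noise term by a weighted $\ell_1$-norm and a prediction norm, and obtain moments of the $\ell_1$-error at sharper rates. The distance to a polytope gives the simpler bound that we need in one line. Such distances also occur in Lecué and Shang (2026).

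The basic inequality and the comparison of empirical and population Gram matrices are standard (Bühlmann and van de Geer (2011)). Nodewise regression is due to Meinshausen and Bühlmann (2006). The error decompositions are those of van de Geer et al. (2014) and Janková and van de Geer (2017). From JvdG we keep the use of a crude bound on the exceptional event, and the comparison of the residual variance with a diagonal entry of the Gram matrix.

## 4. Organization of the paper

Section 6 recalls the unbiasedness condition and states a general lower bound. Section 7 gives the moment bound for the Lasso. Section 8 treats linear regression and contains the main result, Theorem 3. Section 9 treats graphical models. Proofs are in the supplement, where the proof of Theorem 3 occupies Sections 11, 12, 13.1 and 13.2.

## 5. Notation

We write $\|v\|_0$ for the number of non-zero entries of $v$, $v_S$ for its restriction to an index set $S$, and $e_j$ for the $j$-th unit vector. For $v\in\mathbb R^n$, let $\|v\|_n^2=\|v\|_2^2/n$. For a matrix $X$, $X_j$ is its $j$-th column, $X_{-j}$ consists of the other columns, and $\|X\|_\infty$ is the largest absolute entry. The Gram matrix is $\hat\Sigma=X^TX/n$.

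All objects may depend on $n$. Throughout, $p\ge2$ and the sparsity level $d$ satisfies $1\le d\le p$ and $d=o(\sqrt n/\log p)$. (Taking $d>p$ would not enlarge the model.) Put
$$\lambda_0=\sqrt{\log p/n},\qquad \rho=\sqrt d\,\lambda_0 .$$
Then
$$n^{-1/2}=O(\lambda_0),\qquad \lambda_0\le\rho,\qquad \sqrt n\,\rho^2\to0. \tag{1}$$

For random variables $U_n$ we write
$$U_n=O_*(a_n)\quad\text{if}\quad \limsup_{n\to\infty}\ (\mathbb E|U_n|^k)^{1/k}/a_n<\infty\ \text{ for every }k\ge1 .$$
By the Minkowski and Cauchy–Schwarz inequalities, these bounds can be added and multiplied like ordinary $O$-bounds. One may also take square roots. All our $O_*$-bounds are uniform over the parameter set and the coordinate $j$, since their constants depend only on $k$ and on the constants in the assumptions.

## 6. Asymptotic unbiasedness

For a constant $C$, let
$$\mathcal B(d)=\{\beta\in\mathbb R^p:\|\beta\|_0\le d,\ \|\beta\|_2\le C\},\qquad B(\beta_0,t)=\{\beta\in\mathcal B(d):\|\beta-\beta_0\|_2\le t\}.$$
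Fix a constant $c>0$.

**Definition 1** (JvdG). Let $n=o(m_n)$. An estimator $T$ of $g(\beta)$ is *strongly asymptotically unbiased* at $\beta_0$ with rate $m_n$ if $\operatorname{var}_{\beta_0}(T)=O(1/n)$ and
$$\sqrt{m_n}\,\big(\mathbb E_{\beta_n}T-g(\beta_n)\big)\to0$$
for every sequence $\beta_n\in B(\beta_0,c/\sqrt{m_n})$.

The next lemma does not depend on the form of the model.

**Lemma 1.** *Let $T$ be as in Definition 1, let $\beta_n\in B(\beta_0,c/\sqrt{m_n})$, and let $P_{\beta_n}$ have density $L$ with respect to $P_{\beta_0}$. Suppose that*
$$\log\mathbb E_{\beta_0}L^2=(1+o(1))\,n/m_n,\qquad \sqrt{m_n}\,\big(g(\beta_n)-g(\beta_0)\big)=v_n+o(1).$$
*Then $n\operatorname{var}_{\beta_0}(T)\ge v_n^2-o(1)$.*

## 7. A strong oracle inequality for the Lasso

We use the following conditions, in which $M\ge1$ and $A$ are arbitrary constants.

**(B1)** $Y=X\beta+\epsilon$, where $\epsilon\sim\mathcal N(0,I)$ is independent of the $n\times p$ matrix $X$.

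**(B2)** The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors. The eigenvalues of $\Sigma$ are at least $1/M$, and $\|\Sigma\|_\infty\le M$. We write $\Theta=\Sigma^{-1}$.

**(B3)** All tuning parameters lie in $[14M\lambda_0,\ A\lambda_0]$.

The Lasso is
$$\hat\beta\in\arg\min_{v}\ \|Y-Xv\|_n^2+2\lambda\|v\|_1 .$$
If a minimizer is not unique, any measurable choice based on the data of that problem may be used.

**Lemma 2.** *Assume (B1)–(B3), $\|\beta\|_0\le d$ and $\|\beta\|_2=O(1)$. Then*
$$\|X(\hat\beta-\beta)\|_n^2+\lambda\|\hat\beta-\beta\|_1=O_*(\rho^2).$$
*The same holds if $X$ has at most $p$ columns and $\epsilon\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2\le M$.*

## 8. The de-sparsified Lasso

### 8.1. Methodology

The $j$-th nodewise regression is
$$\hat\gamma_j\in\arg\min_{\gamma}\ \|X_j-X_{-j}\gamma\|_n^2+2\lambda_j\|\gamma\|_1 .$$
Let $\hat\Gamma_j\in\mathbb R^p$ have entry $1$ in position $j$ and the entries of $-\hat\gamma_j$ elsewhere. Set
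$$\hat\tau_j^2=\|X\hat\Gamma_j\|_n^2+\lambda_j\|\hat\gamma_j\|_1,\qquad \hat\Theta_j=\hat\Gamma_j/\hat\tau_j^2 .$$
The de-sparsified estimators of $\beta_j$ and $\xi^T\beta$ are
$$\hat b_j=\hat\beta_j+\hat\Theta_j^TX^T(Y-X\hat\beta)/n,\qquad \hat b_\xi=\sum_j\xi_j\hat b_j .$$

### 8.2. Asymptotic linearity in all moments

**Lemma 3.** *Assume (B2), (B3) and $\|\Theta_j\|_0\le d$. Then*
$$\|\hat\Sigma\hat\Theta_j-e_j\|_\infty=O_*(\lambda_0),\qquad \|X(\hat\Theta_j-\Theta_j)\|_n=O_*(\rho),\qquad \|\hat\Theta_j-\Theta_j\|_1=O_*(d\lambda_0).$$

The third bound is needed only in Section 9.

**Theorem 1.** *Assume (B1)–(B3), $\max_j\|\Theta_j\|_0\le d$ and $\|\xi\|_1=O(1)$. Uniformly in $\beta\in\mathcal B(d)$,*
$$\hat b_\xi-\xi^T\beta=\xi^T\Theta X^T\epsilon/n+O_*(\rho^2).$$

### 8.3. Main results for random design

The next two statements are Theorems 2 and 3 of JvdG.

**Theorem 2.** *Assume (B1) and (B2). Let $T$ be strongly asymptotically unbiased for $g(\beta)$ at $\beta_0\in\mathcal B(d)$ with rate $m_n$. Suppose that $h^T\Sigma h=1$, that*
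$$\beta_0+h/\sqrt{m_n}\in B(\beta_0,c/\sqrt{m_n}), \tag{2}$$
*and that $\sqrt{m_n}\,\big(g(\beta_0+h/\sqrt{m_n})-g(\beta_0)\big)=h^T\dot g(\beta_0)+o(1)$ for some vector $\dot g(\beta_0)$. Then*
$$n\operatorname{var}_{\beta_0}(T)\ge[h^T\dot g(\beta_0)]^2-o(1).$$

**Theorem 3.** *Assume (B1)–(B3), $\beta_0\in\mathcal B(d)$, $\max_j\|\Theta_j\|_0\le d$ and $\|\xi\|_1=O(1)$. Then $\hat b_\xi$ is strongly asymptotically unbiased for $\xi^T\beta$ at $\beta_0$, and*
$$\operatorname{var}_{\beta_0}(\hat b_\xi)=\frac{\xi^T\Theta\xi+o(1)}{n}.$$
*Let $T$ be any strongly asymptotically unbiased estimator of $\xi^T\beta$ at $\beta_0$, with rate $m_n$. If $h=\Theta\xi/(\xi^T\Theta\xi)^{1/2}$ satisfies (2), then*
$$\operatorname{var}_{\beta_0}(T)\ge\frac{\xi^T\Theta\xi-o(1)}{n}.$$

### 8.4. Main results for fixed design

The following corresponds to Theorem 5 of JvdG.

**Theorem 4.** *Let $X$ be non-random with $\|\hat\Sigma\|_\infty\le M$, and assume (B1) and (B3). Let $\beta_0\in\mathcal B(d)$ have support $S$, and assume the compatibility condition*
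$$\|\delta_S\|_1^2\le Md\,\|X\delta\|_n^2\quad\text{whenever }\|\delta_{S^c}\|_1\le3\|\delta_S\|_1 .$$
*Suppose that $\|\hat\Theta_j\|_2=O(1)$ and $\|\hat\Theta_j\|_0\le2d$. Then $\hat b_j$ is strongly asymptotically unbiased for $\beta_j$ at $\beta_0$, and $n\operatorname{var}_{\beta_0}(\hat b_j)=\hat\Theta_{jj}+o(1)$.*

*If $T$ is strongly asymptotically unbiased for $\beta_j$ at $\beta_0$ with rate $m_n$, and $h=\hat\Theta_j/\hat\Theta_{jj}^{1/2}$ satisfies (2), then $n\operatorname{var}_{\beta_0}(T)\ge\hat\Theta_{jj}-o(1)$.*

The bound $\|\hat\Theta_j\|_0\le2d$ is automatic when $\beta_0+t\hat\Theta_j\in\mathcal B(d)$ for some $t\ne0$, as JvdG assume.

### 8.5. Discussion of the conditions

*Tuning.* Theorem 3 of JvdG is stated with $\lambda\asymp\lambda_j\asymp\lambda_0$. Its proof invokes their Theorem 1 and Lemmas 9–11, which require sufficiently large constants. Condition (B3) makes this explicit; we have not optimized the number 14. Example 1 in Appendix A shows that the theorem fails if arbitrary constants are allowed.

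*The direction $h$.* Condition (2) is the hypothesis of Theorem 2 and Corollary 1 of JvdG. Their Theorem 3 assumes $\beta_0+h/\sqrt n\in B(\beta_0,c/\sqrt n)$, and its proof begins by inferring (2). By convexity of the norm constraints, this inference is valid when the supports of $\beta_0$ and $h$ together have at most $d$ elements. That is automatic unless a non-zero entry of $\beta_0$ is cancelled exactly by $h/\sqrt n$. Example 2 shows that the lower bound can be false in this exceptional case.

## 9. Gaussian graphical models

### 9.1. Methodology

Now only $X$ is observed, with independent $\mathcal N(0,\Theta^{-1})$ rows. The parameter set $\mathcal G$ consists of the symmetric matrices $\Theta$ with eigenvalues in $[1/M,M]$ and $\|\Theta_k\|_0\le d_k$ for all $k$. Thus (B2) holds throughout $\mathcal G$. In Definition 1, $B(\Theta_0,t)$ becomes the Frobenius ball in $\mathcal G$. The de-sparsified nodewise Lasso is
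$$\hat T_{ij}=e_i^T\hat\Theta_j+e_j^T\hat\Theta_i-\hat\Theta_i^T\hat\Sigma\hat\Theta_j .$$

### 9.2. Main results

The following corresponds to Theorems 7 and 8 of JvdG.

**Theorem 5.** *Let $\Theta_0=(\Theta^0_{kl})\in\mathcal G$.*

*(i) For non-zero $\xi_1,\xi_2\in\mathbb R^p$, put*
$$\sigma^2=(\xi_1^T\Theta_0\xi_1)(\xi_2^T\Theta_0\xi_2)+(\xi_1^T\Theta_0\xi_2)^2,\qquad H=\Theta_0(\xi_1\xi_2^T+\xi_2\xi_1^T)\Theta_0/\sigma .$$
*If $T$ is strongly asymptotically unbiased for $\xi_1^T\Theta\xi_2$ at $\Theta_0$ with rate $m_n$, and $\Theta_0+H/\sqrt{m_n}\in B(\Theta_0,c/\sqrt{m_n})$, then $n\operatorname{var}_{\Theta_0}(T)\ge\sigma^2-o(1)$.*

*(ii) If $\max(d_i,d_j)\le d$ and (B3) holds, then $\hat T_{ij}$ is strongly asymptotically unbiased for $\Theta_{ij}$ at $\Theta_0$, and*
$$n\operatorname{var}_{\Theta_0}(\hat T_{ij})=\Theta^0_{ii}\Theta^0_{jj}+(\Theta^0_{ij})^2+o(1).$$

## 10. Conclusions

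The efficiency of the de-sparsified Lasso follows from a two-point variance inequality and a linear expansion that holds in all moments. The sparsity condition $\sqrt n\rho^2\to0$, which makes the remainder negligible, also controls the inverse residual variance. We have not revisited the separate results of JvdG on sub-Gaussian models or on Le Cam's approach.

## References

Bellec, P. C., Lecué, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* **46**. arXiv:1605.08651.

Bellec, P. C. and Tsybakov, A. B. (2016). Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the Lasso with degrees-of-freedom adjustment. *Bernoulli* **28**. arXiv:1902.08885.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

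Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Springer.

Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* **22**.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51**. arXiv:2006.00278.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.* **64**.

Hammersley, J. M. (1950). On estimating restricted parameters. *J. Roy. Statist. Soc. B* **12**.

Janková, J. and van de Geer, S. (2017). Honest confidence regions and optimality in high-dimensional precision matrix estimation. *TEST* **26**.

Janková, J. and van de Geer, S. (2018). Semiparametric efficiency bounds for high-dimensional models. *Ann. Statist.* **46**. arXiv:1601.00815.

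Jung, A., Ben-Haim, Z., Hlawatsch, F. and Eldar, Y. C. (2011). Unbiased estimation of a sparse vector in white Gaussian noise. *IEEE Trans. Inform. Theory* **57**. arXiv:1005.5697.

Lecué, G. and Shang, Z. (2026). Sharp convergence rate of the estimation error of LASSO via the Feature Space Decomposition method. arXiv:2610.30622.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.* **34**.

van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. *Electron. J. Stat.* **13**. arXiv:1708.07986.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* **42**. arXiv:1303.0518.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. Roy. Statist. Soc. B* **76**.

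---

# Supplement: proofs

## 11. Concentration inequalities

**(F1) Bernstein's inequality** (Vershynin (2018), Sections 2.7–2.8). Let $(U_i,V_i)$, $i\le n$, be i.i.d. centred Gaussian pairs with variances at most $M$, and let $D=n^{-1}\sum_iU_iV_i-\mathbb EU_1V_1$. There is $\kappa=\kappa(M)>0$ such that
$$P(|D|>t)\le2e^{-\kappa n\min(t,t^2)}\qquad(t>0).$$
Consequently, the maximum of at most $p^2$ such variables $|D|$ is $O_*(\lambda_0)$. Indeed, once $\lambda_0\le1$, it exceeds $x\lambda_0$ with probability at most $2p^{2-\kappa x}$ for every $x\ge1$.

**(F2) Gaussian concentration** (Boucheron, Lugosi and Massart (2013), Chapter 10). If $\epsilon\sim\mathcal N(0,\sigma^2I)$ and $K$ is a closed set with $P(\epsilon\in K)\ge1/2$, then
$$P\Big(\min_{u\in K}\|\epsilon-u\|_2>\sigma t\Big)\le e^{-t^2/2}\qquad(t>0).$$

## 12. Proofs for Sections 6 and 7

**Proof of Lemma 1.** We have $\mathbb E_{\beta_n}T-\mathbb E_{\beta_0}T=\operatorname{cov}_{\beta_0}(T,L)$ and $\operatorname{var}_{\beta_0}(L)=(1+o(1))n/m_n$. Unbiasedness at $\beta_0$ and $\beta_n$, followed by the Cauchy–Schwarz inequality, gives
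$$|v_n+o(1)|=\sqrt{m_n}\,|\operatorname{cov}_{\beta_0}(T,L)|\le(1+o(1))\sqrt{n\operatorname{var}_{\beta_0}(T)} .$$
The right side is bounded, so squaring proves the claim. ∎

**Proof of Lemma 2.** We prove the more general form. Let $S$ be the support of $\beta$, and put
$$\delta=\hat\beta-\beta,\qquad a=\|X\delta\|_n,\qquad b=\lambda\|\delta\|_1,\qquad G=\Big\{\|\hat\Sigma-\Sigma\|_\infty\le\frac1{16Md}\Big\}.$$
By the definition of $\hat\beta$,
$$\|\epsilon-X\delta\|_n^2+2\lambda\|\hat\beta\|_1\le\|\epsilon\|_n^2+2\lambda\|\beta\|_1. \tag{3}$$

*Outside $G$.* Since $\lambda\|\beta\|_1=O(\rho)$, the right side of (3) is $O_*(1)$. Hence $a^2+b=O_*(1)$ by the triangle inequality. By (F1), $P(G^c)\le2p^2e^{-\kappa'n/d^2}$ for a constant $\kappa'>0$. We have $d^2\log p=o(n)$. Also $d^2\log n=o(n)$, because either $d\le n^{1/4}$ or $\log n\le4\log p$. So $P(G^c)$ decays faster than every power of $n$, and $(a^2+b)1_{G^c}=O_*(1/n)$.

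*On $G$.* Here $\|\delta_S\|_1^2\le Md\,\delta^T\Sigma\delta\le Md\,a^2+\|\delta\|_1^2/16$, so
$$\|\delta_S\|_1\le\sqrt{Md}\,a+\|\delta\|_1/4. \tag{4}$$
Define
$$K=\{u\in\mathbb R^n:\|X^Tu\|_\infty/n\le\lambda/4\},\qquad r=\min_{u\in K}\|\epsilon-u\|_n .$$
Writing $\epsilon=u+(\epsilon-u)$ with the minimizing $u$ gives $\epsilon^TX\delta/n\le b/4+ra$. Expand the square in (3), use $\|\beta\|_1-\|\hat\beta\|_1\le2\|\delta_S\|_1-\|\delta\|_1$, and apply (4):
$$a^2+2b\le2\epsilon^TX\delta/n+4\lambda\|\delta_S\|_1\le\tfrac32b+\big(2r+4\lambda\sqrt{Md}\big)a. \tag{5}$$
With $xa\le(x^2+a^2)/2$, this yields
$$a^2+b\le\big(2r+4\lambda\sqrt{Md}\big)^2 .$$

It remains to bound $r$. Condition on a design in $G$. Each $X_k^T\epsilon/n$ is centred normal with variance at most $2M^2/n$. By (B3),
$$P(\epsilon\notin K\mid X)\le2p\,e^{-n\lambda^2/(64M^2)}\le2p^{-2}\le\tfrac12 .$$
Thus (F2) gives $r1_G=O_*(n^{-1/2})$, and $(a^2+b)1_G=O_*(\rho^2)$. ∎

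**Remark 1.** If an unspecified large constant is acceptable in (B3), then (F2) is not needed. Let $\Pi$ project onto the column space of $X$. Since $\epsilon-\Pi\epsilon\in K$, we have $r\le\|\Pi\epsilon\|_n1_{\{\epsilon\notin K\}}$, and $\|\Pi\epsilon\|_n=O_*(\sqrt{p/n})$. For fixed $k$, a large tuning constant gives $P(\epsilon\notin K\mid X)\le p^{-k}$ on $G$. The $L^k$-norm of $r1_G$ is then $O(n^{-1/2})$ by the Cauchy–Schwarz inequality. Theorem 3 uses only finitely many moments.

## 13. Proofs for Section 8: The de-sparsified Lasso

### 13.1. Proofs for Section 8.2: Asymptotic linearity

**Proof of Lemma 3.** We drop the index $j$ from $\hat\gamma_j$, $\hat\Gamma_j$ and $\hat\tau_j$. Put $\tau^2=1/\Theta_{jj}$ and $\Gamma=\tau^2\Theta_j$, and define $\gamma$ by $\Gamma_{-j}=-\gamma$. Then
$$X_j=X_{-j}\gamma+X\Gamma .$$
Because $\Sigma\Gamma=\tau^2e_j$, the vector $X\Gamma$ is $\mathcal N(0,\tau^2I)$ and independent of $X_{-j}$. Moreover $1/M\le\tau^2\le\Sigma_{jj}\le M$, $\|\Gamma\|_0\le d$ and $\|\Gamma\|_2\le M^2$. Lemma 2 therefore applies to this regression:
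$$\|X(\hat\Gamma-\Gamma)\|_n=O_*(\rho),\qquad\|\hat\Gamma-\Gamma\|_1=O_*(d\lambda_0). \tag{6}$$
Also $\|X\Gamma\|_n^2=\tau^2+O_*(\lambda_0)$ by (F1), and $\lambda_j\|\gamma\|_1=O(\rho)$. Hence
$$w:=1-\hat\tau^2/\tau^2=O_*(\rho).$$

We now invert $\hat\tau^2$. The optimality conditions for $\hat\gamma$ are
$$\|(\hat\Sigma\hat\Gamma)_{-j}\|_\infty\le\lambda_j,\qquad \hat\gamma^T(\hat\Sigma\hat\Gamma)_{-j}=\lambda_j\|\hat\gamma\|_1 .$$
The second gives $(\hat\Sigma\hat\Gamma)_j=\hat\tau^2$. Since $\lambda_j\|\hat\gamma\|_1\le\hat\tau^2$,
$$\hat\Sigma_{jj}=\hat\tau^2+\hat\Sigma_{j,-j}\hat\gamma\le\hat\tau^2\big(1+\|\hat\Sigma\|_\infty/\lambda_j\big).$$
Here $\|\hat\Sigma\|_\infty=O_*(1)$ by (F1). Also $1/\hat\Sigma_{jj}=O_*(1)$, because $n\hat\Sigma_{jj}/\Sigma_{jj}\sim\chi^2_n$ and $\mathbb E(n/\chi_n^2)^k=\prod_{l=1}^k n/(n-2l)$ for integers $k<n/2$. So $\hat\tau^2>0$ almost surely and $1/\hat\tau^2=O_*(\sqrt n)$. This crude bound suffices, since by (1)
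$$\frac{\tau^2}{\hat\tau^2}=\frac1{1-w}=1+w+w^2+w^3\,\frac{\tau^2}{\hat\tau^2}=1+O_*(\rho+\rho^3\sqrt n)=1+O_*(\rho). \tag{7}$$

The first claim follows because $\|\hat\Sigma\hat\Theta_j-e_j\|_\infty\le\lambda_j/\hat\tau^2$. The other two follow from (6), (7) and
$$\hat\Theta_j-\Theta_j=\hat\tau^{-2}(\hat\Gamma-\Gamma)+(\hat\tau^{-2}-\tau^{-2})\Gamma,$$
as $\|X\Gamma\|_n=O_*(1)$ and $\|\Gamma\|_1=O(\sqrt d)$. ∎

**Proof of Theorem 1.** Substituting $Y=X\beta+\epsilon$ gives
$$R_j:=\hat b_j-\beta_j-\Theta_j^TX^T\epsilon/n=(\hat\Theta_j-\Theta_j)^TX^T\epsilon/n-(\hat\Sigma\hat\Theta_j-e_j)^T(\hat\beta-\beta).$$
Given $X$, the first term on the right is centred normal with variance $\|X(\hat\Theta_j-\Theta_j)\|_n^2/n$. By Lemma 3 it is $O_*(\rho/\sqrt n)$. By Hölder's inequality and Lemmas 2 and 3, the second term is $O_*(\lambda_0\cdot d\lambda_0)$. Thus $R_j=O_*(\rho^2)$, uniformly in $j$ and $\beta$. Finally,
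$$\Big\|\sum_j\xi_jR_j\Big\|_{L^k}\le\|\xi\|_1\max_j\|R_j\|_{L^k}=O(\rho^2).\qquad∎$$

### 13.2. Proofs for Section 8.3: Random design

**Proof of Theorem 2.** Put $u=h/\sqrt{m_n}$. The likelihood ratio of $\beta_0+u$ to $\beta_0$ is $L=\exp(\epsilon^TXu-\|Xu\|_2^2/2)$. The entries of $Xu$ are independent $\mathcal N(0,1/m_n)$ variables, so
$$\mathbb E_{\beta_0}L^2=\mathbb E\,e^{\|Xu\|_2^2}=(1-2/m_n)^{-n/2}.$$
Apply Lemma 1 with $v_n=h^T\dot g(\beta_0)$. ∎

**Proof of Theorem 3.** The linear term in Theorem 1 has mean zero and variance $\xi^T\Theta\xi/n$, where $\xi^T\Theta\xi\le M\|\xi\|_1^2=O(1)$. Therefore
$$\sup_{\beta\in\mathcal B(d)}|\mathbb E_\beta\hat b_\xi-\xi^T\beta|=O(\rho^2),\qquad \sqrt{n\operatorname{var}_{\beta_0}(\hat b_\xi)}=\sqrt{\xi^T\Theta\xi}+O(\sqrt n\rho^2).$$
By (1), this gives the variance formula. It also gives strong asymptotic unbiasedness with rate $m_n'=\sqrt n/\rho^2$, since $n/m_n'=\sqrt n\rho^2\to0$ and $\sqrt{m_n'}\,\rho^2=n^{1/4}\rho\to0$.

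The lower bound is Theorem 2 with $g(\beta)=\xi^T\beta$, because $h^T\Sigma h=1$ and $(h^T\xi)^2=\xi^T\Theta\xi$. ∎

### 13.3. Proof for Section 8.4: Fixed design

**Proof of Theorem 4.** Inequality (4) holds for every $\delta$: by compatibility if $\|\delta_{S^c}\|_1\le3\|\delta_S\|_1$, and trivially otherwise. For $\beta\in B(\beta_0,c/\sqrt n)$, use the part "On $G$" of the proof of Lemma 2, with $S$ the support of $\beta_0$. The only change is an additional term
$$4\lambda\|\beta_{S^c}\|_1\le4c\lambda\sqrt{d/n}=O(\rho^2)$$
in the upper bounds of (5). So $\|\hat\beta-\beta\|_1=O_*(d\lambda_0)$, uniformly over these $\beta$.

The optimality conditions still give $\|\hat\Sigma\hat\Theta_j-e_j\|_\infty\le\lambda_j\hat\Theta_{jj}$. Since $\hat\Theta_{jj}=O(1)$ and $\|\hat\Theta_j\|_1=O(\sqrt d)$,
$$\hat b_j-\beta_j=\hat\Theta_j^TX^T\epsilon/n+O_*(\rho^2),\qquad \hat\Theta_j^T\hat\Sigma\hat\Theta_j=\hat\Theta_{jj}(1+O(\rho)).$$
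The claims on $\hat b_j$ follow as in Theorem 3. For the lower bound, $\log\mathbb E_{\beta_0}L^2=n\,h^T\hat\Sigma h/m_n=(1+o(1))n/m_n$. Lemma 1 applies with $v_n=\hat\Theta_{jj}^{1/2}$. ∎

## 14. Proof for Section 9: Gaussian graphical models

**Proof of Theorem 5.** (i) Put $U=H/\sqrt{m_n}$, and let $a_1,\dots,a_p$ be the eigenvalues of $\Theta_0^{-1/2}U\Theta_0^{-1/2}$. With $z_l=\Theta_0^{1/2}\xi_l$,
$$\sum_ka_k^2=\frac{\|z_1z_2^T+z_2z_1^T\|_F^2}{\sigma^2m_n}=\frac2{m_n}.$$
In particular, $\Theta_0+2U$ is positive definite for large $n$. For the likelihood ratio $L$ of $\Theta_0+U$ to $\Theta_0$, a Gaussian integral gives
$$\mathbb E_{\Theta_0}L^2=\left(\frac{\det(\Theta_0+U)^2}{\det\Theta_0\,\det(\Theta_0+2U)}\right)^{n/2}=\prod_k\Big(1+\frac{a_k^2}{1+2a_k}\Big)^{n/2}.$$
Its logarithm is $(1+o(1))n/m_n$. Apply Lemma 1 with $v_n=\xi_1^TH\xi_2=\sigma$.

(ii) Let $\Theta\in\mathcal G$ be the true parameter, and put $\Delta_l=\hat\Theta_l-\Theta_l$. Then
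$$\hat T_{ij}-\Theta_{ij}=-\Theta_i^T(\hat\Sigma-\Sigma)\Theta_j-\Delta_i^T(\hat\Sigma\Theta_j-e_j)-\Delta_j^T(\hat\Sigma\Theta_i-e_i)-\Delta_i^T\hat\Sigma\Delta_j .$$
By (F1), $\|\hat\Sigma\Theta_l-e_l\|_\infty=O_*(\lambda_0)$. Lemma 3 now shows that the last three terms are $O_*(\rho^2)$, uniformly over $\mathcal G$. The first term is a centred average of products of two Gaussian variables, and has variance $(\Theta_{ii}\Theta_{jj}+\Theta_{ij}^2)/n$. Conclude as in Theorem 3. ∎

## Appendix A. Examples for Section 8.5

These examples are not used in the proofs. In both, $c=C=2$ and $\xi=e_1$.

**Example 1 (a small tuning constant).** Take $\Sigma=I$, $p=n^4$, $d=1$, $\beta_0=e_1$, $\lambda=\lambda_0/8$ and $\lambda_j=14\lambda_0$. The inequalities between random quantities below hold with probability tending to one.

A union bound gives $\|X_{-1}^TX_1\|_\infty/n<\lambda_1$, so $\hat\gamma_1=0$. The optimality conditions for $\hat\beta$ then give
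$$\hat b_1\le\hat\beta_1+\lambda/\|X_1\|_n^2\le\hat\beta_1+3\lambda/2 .$$

Next we use a standard net argument for random polytopes (cf. Gluskin (1989)). For a unit vector $u$ and large $n$,
$$P\big(\|X_{-1}^Tu\|_\infty\le\sqrt{\log p}\big)\le e^{-p^{1/3}}.$$
The unit sphere has an $n^{-1/2}$-net with at most $(3\sqrt n)^n$ points, and all columns of $X$ have length at most $2\sqrt n$. Hence $\|X_{-1}^Tu\|_\infty\ge\frac12\sqrt{\log p}\,\|u\|_2$ for all $u$ simultaneously. The residual $R(y)$ of the Lasso of any vector $y$ on $X_{-1}$ satisfies $\|X_{-1}^TR(y)\|_\infty\le n\lambda$, so $\|R(y)\|_n\le1/4$.

Minimize the Lasso criterion for $Y$ over all coordinates but the first. The result is a convex function of that coordinate. Its derivative at $1-2\lambda$ is $2\lambda-2X_1^TR(y)/n$, where $y=\epsilon+2\lambda X_1$. Given $(y,X_{-1})$, the vector $X_1$ is normal with mean $2\lambda y/(1+4\lambda^2)$ and covariance $I/(1+4\lambda^2)$. Therefore
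$$X_1^TR(y)/n\le\tfrac12\lambda\|y\|_n+O_P(n^{-1/2})<\lambda .$$
The derivative is positive, so $\hat\beta_1<1-2\lambda$ and $\hat b_1<1-\lambda/2$. Thus $n\,\mathbb E(\hat b_1-1)^2\to\infty$, which rules out strong asymptotic unbiasedness.

**Example 2 (exact cancellation).** Take $p\ge3$, $d=2$ and
$$\Theta=I+\tfrac12(e_1e_2^T+e_2e_1^T),\qquad \beta_0=(e_3-e_2/2)/\sqrt n .$$
Then $h=e_1+e_2/2$, and $\beta_0+h/\sqrt n=(e_1+e_3)/\sqrt n$ belongs to $B(\beta_0,c/\sqrt n)$. Let $n=o(m_n)$. For large $n$, every $\beta\in B(\beta_0,c/\sqrt{m_n})$ has non-zero second and third entries, and hence $\beta_1=0$. So $T\equiv0$ is strongly asymptotically unbiased for $\beta_1$ at $\beta_0$. Its variance is zero, although $\xi^T\Theta\xi=1$.
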